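# A SHORT PROOF OF THE POINTBASED CRITERION FOR METRIC REGULARITY OF PARAMETRIC GENERALIZED INEQUALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system $0\in F(x,y)$ in Asplund spaces, where the graph of $F$ is locally closed and sequentially normally compact at the reference point. We give a short proof that the pointbased coderivative condition of Huy and Yao implies the metric regularity of the solution map in Robinson's sense and, if $F$ is graphically regular at that point, an exact formula for its coderivative. Both conclusions come from one separation argument, applied first to affine subspaces and then to half-spaces. The only variational tools are the Ekeland principle and the fuzzy sum rule, each used once. The weak compact generation and inner semicompactness assumptions of the original theorem are not needed.

*2020 Mathematics Subject Classification:* 49J52, 49J53, 90C31.

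*Key words and phrases:* Generalized inequality system, Metric regularity in Robinson's sense, Normal coderivative, Nonconvex separation, Ekeland variational principle.

## 1. Introduction

Let $F\colon X\times Y\rightrightarrows Z$ be a multifunction between Banach spaces. This note concerns the *generalized inequality system*

$$0\in F(x,y) \tag{1.1}$$

with unknown $x$ and parameter $y$, a model that covers parametric equations, constraint systems and variational inequalities. Its *solution map* $G\colon Y\rightrightarrows X$ is

$$G(y)=\{x\in X : 0\in F(x,y)\}. \tag{1.2}$$

Following Robinson [16], one asks when the distance from $x$ to $G(y)$ is locally bounded by a multiple of the residual $\operatorname{dist}(0,F(x,y))$. Conditions on coderivatives in a neighborhood of the reference point were given by Ledyaev and Zhu [10], Ngai and Théra [14], and Lee, Tam and Yen [11]. Yen and Yao [17] found, in finite dimensions, a condition involving the reference point alone. Huy and Yao [9, Theorem 3.4] extended it to weakly compactly generated (WCG) Asplund spaces, under sequential normal compactness and inner semicompactness assumptions. They also computed the coderivative of $G$ for graphically regular $F$. For later work on implicit multifunctions, see [3, 4, 15].

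The proof in [9] combines the Ekeland principle with five further results: closedness of the graph of the limiting normal cone, a coderivative chain rule, the limiting sum rule, a subgradient estimate for marginal functions, and a formula for normals to inverse images. One can instead quote Mordukhovich's regularity criterion together with the inverse image formula, but this moves the work into two theorems with separate proofs (see Remark 3.5).

Our aim is to prove the whole theorem by one direct argument. A failure of metric regularity produces a sequence of convex sets that pass very close to the graph of $F$ without meeting it locally. A nonzero normal to the graph of $G$ produces such a sequence too. Separating these sets from the graph gives a nonzero normal to it. In the first case this normal contradicts the hypothesis, and in the second it supplies the required multiplier.

The separation step is a limiting variant of known nonconvex separation theorems [1, 2, 5, 6, 18], and we prove it in full. The contribution of this note is the reduction of both conclusions to that one step.

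Section 2 fixes the notation and states the two tools. Section 3 contains the theorem and its proof.

## 2. Preliminaries

Our terminology follows [12]. All spaces are real Banach spaces. Products carry the sum norm, so their duals carry the maximum norm. We write $B_r(u)$ for the closed ball with center $u$ and radius $r$, and $B_E$ for the closed unit ball of $E$. By convention, $\operatorname{dist}(u,\emptyset)=\infty$.

A space is *Asplund* if each of its separable subspaces has a separable dual. Finite products of Asplund spaces are Asplund, and every bounded sequence in the dual of an Asplund space has a weak\* convergent subsequence; see [12, Section 2.2].

Let $\Omega\subset E$, $u\in\Omega$ and $\varepsilon\ge0$. The set of *$\varepsilon$-normals* to $\Omega$ at $u$ is

$$\widehat N_\varepsilon(u;\Omega):=\Big\{u^*\in E^* : \limsup_{v\to u,\ v\in\Omega}\frac{\langle u^*,v-u\rangle}{\|v-u\|}\le\varepsilon\Big\}, \tag{2.1}$$

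and $\widehat N:=\widehat N_0$ is the *Fréchet normal cone*. Consider sequences satisfying

$$\varepsilon_k\downarrow0,\qquad \Omega\ni u_k\to u,\qquad u_k^*\in\widehat N_{\varepsilon_k}(u_k;\Omega). \tag{2.2}$$

Since (2.1) grows with $\varepsilon$, we may always take $\varepsilon_k>0$. The weak\* limits of such sequences $\{u_k^*\}$ form the *Mordukhovich normal cone* $N(u;\Omega)$, which contains $\widehat N(u;\Omega)$. The set $\Omega$ is *sequentially normally compact* (SNC) at $u$ if (2.2) and $u_k^*\xrightarrow{w^*}0$ together imply $\|u_k^*\|\to0$. It is *locally closed* at $u$ if $\Omega\cap B_\rho(u)$ is closed for some $\rho>0$.

The *normal coderivative* of a multifunction $\Phi$ at a point $(u,v)$ of its graph is

$$D^*\Phi(u,v)(v^*):=\{u^* : (u^*,-v^*)\in N((u,v);\operatorname{gph}\Phi)\}.$$

We call $\Phi$ *graphically regular* at $(u,v)$ if $N((u,v);\operatorname{gph}\Phi)=\widehat N((u,v);\operatorname{gph}\Phi)$.

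We need the following special cases of two classical results. The symbol $\partial$ denotes the subdifferential of convex analysis.

**Theorem 2.1.** (Ekeland principle [7]; [12, Theorem 2.26]). *Let $\Omega$ be a closed subset of a Banach space and $\varphi\colon\Omega\to[0,\infty)$ a continuous function. If $\omega\in\Omega$ and $\varphi(\omega)\le tr$ with $t,r>0$, then there is $u\in\Omega\cap B_r(\omega)$ such that $\varphi(u)\le\varphi(\omega)$ and $u$ minimizes $\varphi+t\|\cdot-u\|$ over $\Omega$.*

**Theorem 2.2.** (Fuzzy sum rule [8]; [12, Theorem 2.33]). *Let $\Omega$ be a closed subset of an Asplund space $E$, let $\varphi\colon E\to\mathbb R$ be convex and Lipschitzian, and let $t>0$. If $u\in\Omega$ minimizes $\varphi+t\|\cdot-u\|$ over $\Omega$, then for every $\eta>0$ there are $a\in B_\eta(u)$ and $b\in\Omega\cap B_\eta(u)$ with*

$$0\in\partial\varphi(a)+\widehat N(b;\Omega)+(t+\eta)B_{E^*}.$$

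This is the usual rule for the sum of $\varphi+t\|\cdot-u\|$ and the indicator function of $\Omega$, written using the inclusion $\partial(\varphi+t\|\cdot-u\|)(a)\subset\partial\varphi(a)+tB_{E^*}$ from convex analysis.

## 3. Main Results

**Definition 3.1.** Let $F$ and $G$ be as in (1.1) and (1.2), and let $\omega_0:=(x_0,y_0,0)\in\operatorname{gph}F$. The map $G$ is *local-metrically regular around $\omega_0$ in Robinson's sense* if there are numbers $c,\mu>0$ and neighborhoods $U$ of $x_0$ and $V$ of $y_0$ such that

$$\operatorname{dist}(x,G(y))\le c\operatorname{dist}(0,F(x,y)) \tag{3.1}$$

whenever $x\in U$, $y\in V$ and $\operatorname{dist}(0,F(x,y))\le\mu$.

The following theorem contains [9, Theorem 3.4]. There it is assumed in addition that the spaces are WCG and that the metric projection of $0$ onto $F(x,y)$ is inner semicompact in $x$ near $(x_0,y_0)$.

**Theorem 3.2.** *Let $X,Y,Z$ be Asplund spaces, let $F$ and $G$ be as in (1.1) and (1.2), and let $\omega_0:=(x_0,y_0,0)\in\operatorname{gph}F$. Assume that $\operatorname{gph}F$ is locally closed and SNC at $\omega_0$, and that for all $(y^*,z^*)\in Y^*\times Z^*$,*

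$$(0,y^*)\in D^*F(\omega_0)(z^*)\ \Longrightarrow\ y^*=0,\ z^*=0. \tag{3.2}$$

*Then:*

(a) *$G$ is local-metrically regular around $\omega_0$ in Robinson's sense.*

(b) *For every $x^*\in X^*$,*

$$D^*G(y_0,x_0)(x^*)\subset\bigcup_{z^*\in Z^*}\{y^* : (-x^*,y^*)\in D^*F(\omega_0)(z^*)\}, \tag{3.3}$$

*with equality if $F$ is graphically regular at $\omega_0$.*

Both parts rest on one auxiliary result.

**Proposition 3.3.** *Let $\Omega$ be a subset of an Asplund space $E$ that is locally closed and SNC at $\omega_0\in\Omega$. Let $\Omega\ni\omega_k\to\omega_0$ and $0<r_k\to0$, and let $C_k\subset E$ be nonempty closed convex sets with*

$$\Omega\cap C_k\cap B_{r_k}(\omega_k)=\emptyset,\qquad \frac{\operatorname{dist}(\omega_k,C_k)}{r_k}\to0. \tag{3.4}$$

*Then, along a subsequence, there are functionals $e_k^*\in E^*$ of norm one, with $e_k^*$ bounded below on $C_k$, that converge weak\* to a nonzero element of $N(\omega_0;\Omega)$.*

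*Proof.* The normal cone and the SNC property are local. So, after intersecting $\Omega$ with a small closed ball around $\omega_0$ and dropping finitely many $k$, we may assume that $\Omega$ is closed.

The function $d_k:=\operatorname{dist}(\cdot,C_k)$ is convex and $1$-Lipschitzian. By (3.4), the numbers $t_k:=d_k(\omega_k)/r_k$ are positive and tend to $0$. Theorem 2.1 gives a point $u_k\in\Omega\cap B_{r_k}(\omega_k)$ that minimizes $d_k+t_k\|\cdot-u_k\|$ over $\Omega$ and satisfies $d_k(u_k)\le t_kr_k$. By (3.4), $u_k\notin C_k$. Hence the numbers $\eta_k:=d_k(u_k)/2$ are also positive and tend to $0$.

Theorem 2.2 now gives points $a_k\in B_{\eta_k}(u_k)$ and $b_k\in\Omega\cap B_{\eta_k}(u_k)$, and functionals

$$e_k^*\in-\partial d_k(a_k),\qquad b_k^*\in\widehat N(b_k;\Omega),\qquad\text{with}\quad \|e_k^*-b_k^*\|\le t_k+\eta_k\to0.$$

As $d_k$ is $1$-Lipschitzian, $\|e_k^*\|\le1$ and $d_k(a_k)\ge\eta_k>0$. At points of $C_k$, the subgradient inequality reads

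$$d_k(a_k)\le\langle e_k^*,v-a_k\rangle\le\|e_k^*\|\,\|v-a_k\|\qquad\forall v\in C_k.$$

Thus $e_k^*$ is bounded below on $C_k$. Taking the infimum over $v\in C_k$ gives $d_k(a_k)\le\|e_k^*\|\,d_k(a_k)$, so $\|e_k^*\|=1$.

Pass to a subsequence with $e_k^*\xrightarrow{w^*}e^*$. Then $b_k^*\xrightarrow{w^*}e^*$ and $b_k\to\omega_0$, so $e^*\in N(\omega_0;\Omega)$. Since $\|b_k^*\|\to1$, the SNC property forces $e^*\ne0$. ∎

**Remark 3.4.** Applying the Ekeland principle to a distance and then using a sum rule is the standard technique behind the extremal principle and its extensions; see [2], [5, Theorem 1.6] and [18]. The idea, used in part (b) below, of turning an approximate normal into a set to be separated appears in the proof of the fuzzy intersection rule [12, Lemma 3.1]. That proof adds a real coordinate and uses a conical set. Here plain half-spaces suffice, because (3.4) allows $C_k$ to miss $\omega_k$.

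**Proof of Theorem 3.2.** Put $E:=X\times Y\times Z$ and $\Omega:=\operatorname{gph}F$. Condition (3.2) says that

$$\text{every nonzero element of }N(\omega_0;\Omega)\text{ has a nonzero }X^*\text{-component.} \tag{3.5}$$

(a) Suppose that the assertion fails. Negating Definition 3.1 with $c=k$, $\mu=1/k^2$ and balls of radius $1/k$, we find $(x_k,y_k)\to(x_0,y_0)$ such that

$$\alpha_k:=\operatorname{dist}(0,F(x_k,y_k))\le1/k^2,\qquad k\alpha_k<\operatorname{dist}(x_k,G(y_k)).$$

Choose $r_k$ with

$$k\alpha_k<r_k<\min\{2/k,\ \operatorname{dist}(x_k,G(y_k))\},$$

and then $z_k\in F(x_k,y_k)$ with $\|z_k\|<r_k/k$. Set

$$\omega_k:=(x_k,y_k,z_k),\qquad C_k:=X\times\{y_k\}\times\{0\}.$$

Then $\Omega\ni\omega_k\to\omega_0$ and $\operatorname{dist}(\omega_k,C_k)=\|z_k\|<r_k/k$. Moreover, the set $\Omega\cap C_k=G(y_k)\times\{y_k\}\times\{0\}$ misses $B_{r_k}(\omega_k)$. So Proposition 3.3 applies.

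A linear functional bounded below on $C_k$ has zero $X^*$-component. The same is therefore true of the nonzero weak\* limit in $N(\omega_0;\Omega)$ given by the proposition, which contradicts (3.5).

(b) Write $p=(x,y)$, $p_0=(x_0,y_0)$ and $S:=\{p : (p,0)\in\Omega\}$. Since $S$ is $\operatorname{gph}G$ with its coordinates interchanged, (3.3) for all $x^*$ amounts to

$$N(p_0;S)\subset\{p^* : (p^*,z^*)\in N(\omega_0;\Omega)\text{ for some }z^*\in Z^*\}, \tag{3.6}$$

and equality in (3.6) gives equality in (3.3).

The right-hand side of (3.6) contains $0$, so let $0\ne p^*\in N(p_0;S)$. Take $0<\varepsilon_k\to0$, $S\ni p_k\to p_0$ and $p_k^*\in\widehat N_{\varepsilon_k}(p_k;S)$ with $p_k^*\xrightarrow{w^*}p^*$. By weak\* lower semicontinuity of the norm, we may assume that $\|p_k^*\|\ge\|p^*\|/2$ for all $k$. By (2.1), there is $r_k\in(0,1/k)$ such that

$$\langle p_k^*,p-p_k\rangle\le2\varepsilon_kr_k\qquad\forall p\in S\cap B_{r_k}(p_k).$$

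Set

$$\omega_k:=(p_k,0)\in\Omega,\qquad C_k:=\{(p,0) : \langle p_k^*,p-p_k\rangle\ge3\varepsilon_kr_k\}.$$

Then $\Omega\cap C_k$ misses $B_{r_k}(\omega_k)$, and $\operatorname{dist}(\omega_k,C_k)/r_k=3\varepsilon_k/\|p_k^*\|\to0$. So Proposition 3.3 applies again.

A linear functional bounded below on a half-space $\{p:\langle p_k^*,p\rangle\ge\beta\}$ vanishes on $\ker p_k^*$, and is thus a multiple of $p_k^*$, necessarily a nonnegative one. Hence the unit functionals given by the proposition have the form

$$e_k^*=(\lambda_kp_k^*,z_k^*),\qquad 0\le\lambda_k\le2/\|p^*\|.$$

Along a further subsequence, $\lambda_k\to\lambda\ge0$. The nonzero weak\* limit of $\{e_k^*\}$ is then $(\lambda p^*,z^*)\in N(\omega_0;\Omega)$ for some $z^*$. By (3.5), $\lambda\ne0$. Therefore $(p^*,z^*/\lambda)\in N(\omega_0;\Omega)$, which proves (3.6).

Finally, let $F$ be graphically regular at $\omega_0$, and let $(p^*,z^*)\in N(\omega_0;\Omega)=\widehat N(\omega_0;\Omega)$. Restricting the upper limit in (2.1) to $S\times\{0\}\subset\Omega$ gives $p^*\in\widehat N(p_0;S)\subset N(p_0;S)$. So equality holds in (3.6). ∎

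**Remark 3.5.** The shortest other derivation of Theorem 3.2 known to us uses the multifunction $H(x):=\{(y,z) : z\in F(x,y)\}$, which has the same graph as $F$. Under the hypotheses of the theorem, Mordukhovich's criterion [12, Theorem 4.18] makes $H$ metrically regular. This gives (a), since $G(y)=H^{-1}(y,0)$. The inclusion in (b) follows, as in [9], from [12, Corollary 3.42]. Thus the removal of the two extra assumptions of [9] is already implicit in the literature.

Written out, that derivation consists of two variational arguments. One proves a neighborhood criterion for regularity (compare the general scheme in [4]) and passes to the limit. The other proves a fuzzy calculus rule and passes to the limit again. One can also deduce (b) from (a) by exact penalization, in the spirit of [13], but this still takes a second application of a sum rule. In the proof above, Proposition 3.3 is the only variational argument. No neighborhood criterion, penalization or calculus rule for limiting normals is needed.

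## References

1. J. M. Borwein and A. Jofré, A nonconvex separation property in Banach spaces, *Math. Methods Oper. Res.*, **48** (1998), 169-179.

2. H. T. Bui and A. Y. Kruger, About extensions of the extremal principle, arXiv:1707.07476, 2017.

3. T. D. Chuong, Stability of implicit multifunctions via point-based criteria and applications, *J. Optim. Theory Appl.*, **183** (2019), 920-943.

4. N. D. Cuong and A. Y. Kruger, Uniform regularity of set-valued mappings and stability of implicit multifunctions, *J. Nonsmooth Anal. Optim.*, **2** (2021), article 6599.

5. N. D. Cuong and A. Y. Kruger, Sequential extremal principle and necessary conditions for minimizing sequences, arXiv:2502.19884, 2025.

6. N. D. Cuong, A. Y. Kruger and N. H. Thao, Sequential extremal principle: refinements and applications, arXiv:2609.11232, 2026.

7. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324-353.

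8. M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.*, **30** (1989), 51-56.

9. N. Q. Huy and J.-C. Yao, Metric regularity of parametric generalized inequality systems, *Taiwanese J. Math.*, **14** (2010), 2107-2123.

10. Yu. S. Ledyaev and Q. J. Zhu, Implicit multifunction theorems, *Set-Valued Anal.*, **7** (1999), 209-238.

11. G. M. Lee, N. N. Tam and N. D. Yen, Normal coderivative for multifunctions and implicit function theorems, *J. Math. Anal. Appl.*, **338** (2008), 11-22.

12. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, Vol. I: Basic Theory*, Springer, Berlin, 2006.

13. H. V. Ngai and M. Théra, Metric inequality, subdifferential calculus and applications, *Set-Valued Anal.*, **9** (2001), 187-216.

14. H. V. Ngai and M. Théra, Error bounds and implicit multifunction theorem in smooth Banach spaces and applications to optimization, *Set-Valued Anal.*, **12** (2004), 195-223.

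15. T. T. A. Nghia, A note on implicit multifunction theorems, *Optim. Lett.*, **8** (2014), 329-341.

16. S. M. Robinson, Stability theory for systems of inequalities, II. Differentiable nonlinear systems, *SIAM J. Numer. Anal.*, **13** (1976), 497-513.

17. N. D. Yen and J.-C. Yao, Point-based sufficient conditions for metric regularity of implicit multifunctions, *Nonlinear Anal.*, **70** (2009), 2806-2815.

18. X. Y. Zheng and K. F. Ng, A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization, *SIAM J. Optim.*, **21** (2011), 886-911.
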